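# A one-ball proof of the fixed margin perceptron convergence theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the fixed margin perceptron (FMP) of Leite and Fonseca Neto makes at most $(R^2-\gamma_f^2)/(\gamma^*-\gamma_f)^2$ updates. Here $\gamma_f$ is the required margin, $\gamma^*$ is the largest attainable margin and $R$ is the largest norm of an example. We enclose the data in a ball that contains no vector of length at most $\gamma_f$, and show that every update after the first moves the normal vector closer to its center. One induction replaces the auxiliary lemma, the two growth estimates and the quadratic inequality of the original proof. The same argument gives a slightly smaller bound, and it covers all the successful calls of the incremental margin algorithm (IMA) together.

*Keywords:* Perceptron algorithm; Fixed margin; Mistake bounds

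## 1. Introduction

A basic question about a mistake driven learning algorithm is how many corrections it can make. For the perceptron, the classical answer is Novikoff's bound $R^2/\gamma^{*2}$ [5]. The perceptron, however, promises nothing about the margin of its solution. Leite and Fonseca Neto [4] introduced FMP to reach any prescribed geometric margin below the optimum, and their main theorem extends Novikoff's bound to it.

Their proof follows Novikoff's scheme of comparing a lower and an upper estimate for the length of the normal vector. So do later analyses of other perceptrons that shrink this vector (e.g. [6]). A second classical scheme, due to Ridgway [7] (see also [2,3]), follows the distance to a multiple of a solution. Bauschke and Tung [1] recently extended it to convex inequalities, but their estimate gives FMP a weaker bound than that of [4].

In this paper, we obtain the full bound from a single distance, by adding two observations to Ridgway's idea. First, an FMP update completes a parallelogram, and a mistake makes one of its angles obtuse. Second, with a suitable reference point, the inequality that counts the updates also keeps the normal vector away from the origin, where the update rule misbehaves. The proof relies on no earlier convergence result.

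Section 2 fixes the notation. Section 3 describes FMP and proves the theorem, Section 4 applies the proof to IMA, and Section 5 compares it with the original.

## 2. Preliminaries

Consider examples $x_1,\dots,x_m$ in a real Hilbert space, the *feature space*, with classes $y_i\in\{-1,+1\}$. Any bias term is absorbed into the examples. We write $z_i=y_ix_i$ for the *signed examples* and put $R=\max_i\|z_i\|$.

The *geometric margin* of a normal vector $w\ne0$ is $\gamma(w)=\min_i\langle z_i,w\rangle/\|w\|$. We assume that the data are linearly separable, with maximal margin $\gamma^*>0$, and fix a unit vector $u$ that attains it. Thus

$$\|z_i\|\le R,\qquad \langle z_i,u\rangle\ge\gamma^*,\qquad i=1,\dots,m. \tag{1}$$

In particular, $R\ge\gamma^*$.

## 3. Fixed margin perceptron (FMP)

Given a fixed margin $\gamma_f\ge0$ and a learning rate $\eta>0$, FMP starts from $w^0=0$. The zero vector is not a solution, and the first update is the ordinary perceptron step $w^1=\eta z_i$. After that, any example with $\langle z_i,w^t\rangle<\gamma_f\|w^t\|$ is a *mistake*, and it is corrected by

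$$w^{t+1}=w^t+\eta\left(z_i-\gamma_f\frac{w^t}{\|w^t\|}\right).$$

Mistakes may be corrected in any order, and the algorithm stops when none is left.

Dividing all the normal vectors by $\eta$ gives a run with learning rate one and the same mistakes, so we take $\eta=1$. In terms of the *margin vector* $g=\gamma_f w/\|w\|$ of [4], a correction of $w\neq0$ on a signed example $z$ then reads

$$w'=w+z-g,\qquad\text{where}\quad \langle w,z-g\rangle<0. \tag{2}$$

Geometrically, $g,w,w',z$ are consecutive vertices of a parallelogram. If $\|w\|>\gamma_f$, then $w-g$ points in the direction of $w$, and (2) says that the angle at $g$ is obtuse.

The following is Theorem 3.2 of [4].

**Theorem 3.1** (FMP convergence theorem). *For $0\le\gamma_f<\gamma^*$, the number $t$ of updates made by FMP satisfies*

$$t\le\frac{R^2-\gamma_f^2}{(\gamma^*-\gamma_f)^2}. \tag{3}$$

The zero starting point is also assumed in the proof in [4], and for $\gamma_f=\gamma^*$ the bound is vacuous. The idea below is to take a ball centered on the ray through $u$ and touching the ball $\|g\|\le\gamma_f$ from outside. If it is large enough, it contains all the signed examples.

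**Proof.** Put

$$D=R^2-\gamma_f^2>0,\qquad \rho=\frac{D}{\gamma^*-\gamma_f},\qquad c=(\gamma_f+\rho)u.$$

Short vectors are far from $c$, since the triangle inequality gives

$$\|g-c\|\ge\rho\qquad\text{whenever }\|g\|\le\gamma_f. \tag{4}$$

Every signed example $z$ is nearer. Expanding the squares, with (1) and $\rho=\|c\|-\gamma_f$, we get

$$\|z-c\|^2-\rho^2\le R^2-\gamma_f^2-2(\gamma^*-\gamma_f)\|c\|\le-D, \tag{5}$$

where the last step uses $\|c\|\ge\rho$.

We show by induction that, after $t\ge1$ updates,

$$\|w^t-c\|^2\le\rho^2-tD. \tag{6}$$

Since $w^1$ is a signed example, the case $t=1$ is (5). Suppose that $w=w^t$ satisfies (6) and is corrected as in (2). By (4) we must have $\|w\|>\gamma_f$, so $w-g$ is a positive multiple of $w$. Hence the last term of the identity

$$\|w+z-g-c\|^2=\|w-c\|^2+\|z-c\|^2-\|g-c\|^2+2\langle w-g,z-g\rangle \tag{7}$$

is negative. Bounding the other three terms by (6), (5) and (4),

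$$\|w^{t+1}-c\|^2\le(\rho^2-tD)+(\rho^2-D)-\rho^2=\rho^2-(t+1)D.$$

This proves (6). Its left side is nonnegative, so $t\le\rho^2/D$, which is (3). □

To check (7), put $a=w-g$, $b=z-g$ and $e=g-c$. It becomes

$$\|a+b+e\|^2=\|a+e\|^2+\|b+e\|^2-\|e\|^2+2\langle a,b\rangle,$$

which is immediate on expanding. This identity is classical, and for a rectangle it is known as the British flag theorem.

Notice that the induction needs only (4) and the outer inequality of (5), for some positive $D$ and $\rho$. We may therefore take instead $D=R^2-\gamma^{*2}+(\gamma^*-\gamma_f)^2$, and define $\rho$ and $c$ from it as before. The middle expression in (5) then equals $-D$, and we obtain

$$t\le1+\frac{R^2-\gamma^{*2}}{(\gamma^*-\gamma_f)^2}. \tag{8}$$

This bound is smaller than (3) by $2\gamma_f/(\gamma^*-\gamma_f)$.

The closest earlier argument is that of Bauschke and Tung [1, Proposition 2.1], who control each step through a bound $L$ on the subgradients. For the functions $\gamma_f\|w\|-\langle z_i,w\rangle$ one has $L=R+\gamma_f$, and their estimate leads to (3) with numerator $(R+\gamma_f)^2$. This loss cannot be removed by bounding the squared step length by $R^2-\gamma_f^2$. Indeed, when $\gamma_f>0$, every mistake on an example of norm $R$ has

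$$\|z-g\|^2=R^2-2\langle z,g\rangle+\gamma_f^2>R^2-\gamma_f^2 .$$

Identity (7) avoids estimating the step length altogether.

## 4. Incremental margin algorithm (IMA)

IMA [4] calls FMP repeatedly with a nondecreasing sequence of fixed margins. The first call starts from zero, and each later call starts from the previous solution. Since (4) holds for margin vectors of every length up to $\gamma_f$, a single ball serves all the calls.

**Corollary 4.1.** *Suppose that a call made by IMA converges to a solution $w_f$ with $\gamma(w_f)=(1-\alpha)\gamma^*$, where $\alpha\in(0,1)$. Then the total number of updates in this call and all earlier calls satisfies*

$$t\le\frac{R^2-(1-\alpha)^2\gamma^{*2}}{\alpha^2\gamma^{*2}}\le\frac{R^2}{\alpha^2\gamma^{*2}}.$$

**Proof.** Put $\gamma_f=(1-\alpha)\gamma^*$. The call converged, so its fixed margin is at most $\gamma(w_f)=\gamma_f$, and so are all the earlier ones. Every update after the very first therefore has the form (2), with $g=\gamma w/\|w\|$ for some $\gamma\in[0,\gamma_f]$. Such a $g$ satisfies (4), and $w-g$ is a positive multiple of $w$ whenever $\|w\|>\gamma_f$. The proof of Theorem 3.1 uses nothing else about $g$, so (3) holds for the whole sequence of updates. □

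Corollary 4.1 of [4] states this order of growth with an unspecified constant, which is set to one as an approximation for the plots in that paper. The corollary above shows that this value is valid, however many calls are made.

## 5. Discussion

The proof in [4] has four parts. An inductive lemma shows that $\|w^t\|>\eta\gamma_f$. One recursion bounds $\langle u,w^t\rangle$ from below. Another recursion, which depends on the lemma, bounds $\|w^t\|^2$ from above. The two estimates are then combined into a quadratic inequality in $t$. That proof can be trimmed by deducing the lemma from the first recursion, but both recursions and their comparison remain.

In the present proof, the single inequality (6) does all of this work. It keeps the normal vector outside the ball of radius $\gamma_f$, it passes from one update to the next by one identity, and it is linear in $t$. The exceptional first update is simply its base case. Since the argument holds in any Hilbert space, it also covers the same update rule written in dual variables for a kernel $k$, with $R^2=\max_i k(x_i,x_i)$.
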